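\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\bP}{{\mathbb P}}
\newcommand{\bE}{{\mathbb E}}
\newcommand{\bR}{{\mathbb R}}
\newcommand{\bC}{{\mathbb C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{Invertibility of Sparse Complex Gaussian Matrices\\ by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be an $n\times n$ matrix of independent standard complex Gaussians in which each entry is independently kept with probability $p$ and otherwise set to zero. For fixed $\delta\in(0,1)$, $p=n^{\delta-1}$ and large $n$, Zeng proved that the least singular value satisfies
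\[
    \bP[\s_n(A)\le\e]\le e^{-cn^\delta}+O(\e^2n^{2-\delta}).
\]
We give a short, self-contained proof with explicit constants. It uses neither nets nor a bound on the operator norm.
\end{abstract}

\section{Introduction}\label{intro}

Write $\s_n(A)$ for the least singular value of an $n\times n$ matrix $A$, and $\cN_\bC(0,1)$ for the distribution on $\bC$ with density $\pi^{-1}e^{-|z|^2}$. When the entries of $A$ are independent $\cN_\bC(0,1)$ variables, Edelman \cite{Ede88} showed that
\[
    \bP[\s_n(A)\le\e]=1-e^{-\e^2n}\le\e^2n.
\]
Basak and Rudelson \cite{BaRu17} proved a tail bound, linear in $\e$ up to an additive error, for sparse matrices with real sub-Gaussian entries. Zeng then showed that sparse complex Gaussian matrices retain the quadratic dependence on $\e$.

\begin{thm}[{\cite[Theorem 1.2]{Zeng22}}]\label{zeng}
Fix $\delta\in(0,1)$. Let $A$ be the $n\times n$ matrix with entries $\delta_{ij}\xi_{ij}$, where the $\delta_{ij}$ are Bernoulli with mean $n^{\delta-1}$, the $\xi_{ij}$ are $\cN_\bC(0,1)$, and all these variables are independent. There is $c>0$ such that, for all sufficiently large $n$,
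\[
    \bP[\s_n(A)\le\e]\le e^{-cn^\delta}+O(\e^2n^{2-\delta}),\qquad\e\ge0.
\]
\end{thm}

We give a new proof, which yields the following slightly more general statement at no extra cost.

\begin{thm}\label{main}
Let $n\ge1$, and let $A$ be the $n\times n$ matrix with entries $\sqrt{s_{ij}}\,\xi_{ij}$, where
\begin{enumerate}
    \item the variables $s_{ij}$ and $\xi_{ij}$ are jointly independent;
    \item $\xi_{ij}\sim\cN_\bC(0,1)$;
    \item the $s_{ij}$ are identically distributed in $[0,1]$, with mean $p>0$.
\end{enumerate}
Then
\[
    \bP[\s_n(A)\le\e]\le 9ne^{-np/3200}+22\,\frac{\e^2n}{p},\qquad\e\ge0.
\]
\end{thm}

To obtain Theorem \ref{zeng}, take $s_{ij}=\delta_{ij}$. Then $n/p=n^{2-\delta}$, and the first term is at most $e^{-n^\delta/4000}$ for large $n$.

The proof in \cite{Zeng22} divides the sphere into three classes of vectors. Two classes are treated with nets, one of them at about $1/\delta$ different scales, and the third with distances between columns and subspaces. It also needs an operator norm estimate from \cite{BaRu17}. Shah, Srivastava and Zeng \cite{SSZ24} later streamlined an argument of Tao and Vu for sparse complex Gaussian matrices. They allow a deterministic shift, which we do not, and their proof also rests on nets. Nets have been avoided in other problems, for example by Tikhomirov \cite{Tik17} for continuous distributions, and by Sah, Sahasrabudhe and Sawhney \cite{SSS23} for the sparse circular law.

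Our proof instead computes the law of $A^{-1}g$ for a Gaussian vector $g$. It draws on two earlier ideas. Testing $A^{-1}$ on a Gaussian vector is a device of Sankar, Spielman and Teng \cite{SST06}. The computation of the law comes from the theory of random polynomial systems. There, the density of complex roots is given by the Hessian of a potential \cite{EK95}, and for equations with a common support and covariance the \emph{moment map} turns it into Lebesgue measure on the Newton polytope; see Malajovich and Rojas \cite{MR04}. Shiffman and Zelditch \cite{SZ10} treated independent random supports by averaging the potential. Theorem \ref{uniform} below is a version of these facts for linear equations, and we prove it directly. Our contribution is to show that the averaged moment map controls the least singular value.

\section{Proof Overview}\label{overview}

Let $A$ be as in Theorem \ref{main}. \emph{Until the last step of Section \ref{mainproof}, we assume that all $s_{ij}>0$.} Given the $s_{ij}$, the matrix $A$ then has a density, so it is almost surely invertible. Our bound depends on the law of $s_{ij}$ only through $p$, so this assumption can be removed by taking a limit.

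Let $g\in\bC^n$ have independent $\cN_\bC(0,1)$ coordinates and be independent of $A$. Put
\[
    y=A^{-1}g.
\]
If $\s_n(A)$ is small, then $y$ is long with constant probability. We therefore want an upper tail bound for $\|y\|_2$.

Let $s_1,\dots,s_n$ be independent copies of $s_{11}$. For a deterministic $w\in(0,\infty)^n$, define
\[
    L=1+\sum_{k=1}^ns_kw_k,\qquad
    \mu_0(w)=\bE\,\frac1L,\qquad
    \mu_j(w)=\bE\,\frac{s_jw_j}{L}\quad(1\le j\le n).
\]
The map $\mu=(\mu_0,\dots,\mu_n)$ is deterministic and takes values in the simplex
\[
    \Delta=\{m\in[0,1]^{n+1}:m_0+m_1+\dots+m_n=1\}.
\]
Call a point $m\in\Delta$ \emph{spread} if
\[
    \max_{1\le j\le n}m_j\le\frac p2
    \qquad\text{and}\qquad
    \sum_{j\in S}m_j\le\frac14
    \ \text{ for all }S\subset\{1,\dots,n\}\text{ with }|S|\le\frac n{100}.
\]
The proof has two parts, an identity in law and a deterministic inequality.

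\begin{thm}\label{uniform}
If all $s_{ij}>0$, then $\mu(|y_1|^2,\dots,|y_n|^2)$ is uniformly distributed on $\Delta$.
\end{thm}

\begin{thm}\label{spread}
If $w\in(0,\infty)^n$ and $\mu(w)$ is spread, then
\[
    \mu_0(w)\le\frac{8}{p\|w\|_1}+e^{-np/3200}.
\]
\end{thm}

Thus, if $y$ is long, a uniform point of $\Delta$ either fails to be spread or has a very small coordinate $m_0$. Both events are easy to bound.

\section{Notation}

The following symbols keep their meaning throughout.
\begin{center}
\begin{tabular}{|l|l|}
    \hline
    \textbf{Symbol} & \textbf{Meaning}\\
    \hline
    $n,p,A,s_{ij},\xi_{ij}$ & The data of Theorem \ref{main}.\\
    $g,y$ & The Gaussian vector and the solution of $Ay=g$.\\
    $s_1,\dots,s_n$ & Independent copies of $s_{11}$.\\
    $L$ & The random variable $1+\sum_ks_kw_k$, for a given $w$.\\
    $\mu,\Delta$ & The map and the simplex of Section \ref{overview}.\\
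    \hline
\end{tabular}
\end{center}

\section{Preliminaries}

We use the standard Chernoff bound: if $Z$ is a sum of independent random variables with values in $[0,1]$, then
\begin{equation}\label{chernoff}
    \bP[Z\le(1-\theta)\bE Z]\le e^{-\theta^2\bE Z/2},\qquad0\le\theta\le1.
\end{equation}

\begin{lem}\label{simplex}
If $m$ is uniform on $\Delta$, then $\bP[m_0\le t]\le nt$ for all $t\ge0$, and
\[
    \bP[m\text{ is not spread}]\le ne^{-np/2}+e^{-n/20}.
\]
\end{lem}

\begin{proof}
The coordinates of $m$ are exchangeable, and are distributed as the $n+1$ gaps cut out of $[0,1]$ by $n$ independent uniform points. So $\bP[m_j>t]=(1-t)^n$ for $t\in[0,1]$. This gives the first claim, and also $\bP[\max_{1\le j\le n}m_j>p/2]\le ne^{-np/2}$.

Fix $S$ with $|S|\le n/100$. The sum $\sum_{j\in S}m_j$ has the law of the total length of the first $|S|$ gaps. If that length exceeds $1/4$, then at most $n/100$ of the points lie in $[0,1/4]$. By \eqref{chernoff} with $\theta=0.96$, this has probability at most $e^{-0.11n}$. The number of such sets $S$ is at most
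\[
    \sum_{k=0}^n\binom nk100^{\,n/100-k}\le(100e)^{n/100}\le e^{0.06n},
\]
and a union bound finishes the proof.
\end{proof}

The next lemma is the classical identity of Andr\'eief.

\begin{lem}\label{andreief}
Let the columns of an $n\times n$ matrix $B$ be independent copies of a square-integrable random vector $b\in\bC^n$, and let $M=\bE[bb^*]$. Then $\bE|\det B|^2=n!\det M$.
\end{lem}

\begin{proof}
Expand $\det B$ and its conjugate over permutations $\alpha$ and $\beta$. By independence,
\[
    \bE|\det B|^2=\sum_\alpha\sum_\beta\sgn(\alpha)\sgn(\beta)\prod_{i=1}^nM_{\alpha(i)\beta(i)}.
\]
For each $\alpha$, the inner sum equals $\det M$.
\end{proof}

\section{The Law of the Solution}

\begin{proof}[Proof of Theorem \ref{uniform}]
Given $A$, the density of $y$ at $x\in\bC^n$ is $\pi^{-n}|\det A|^2e^{-\|Ax\|_2^2}$. In particular, we may ignore the null set of $x$ with a zero coordinate. Fix any other $x$, and put $w_j=|x_j|^2$.

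The columns of $A^*$ are independent copies of a random vector $r$. Applying Lemma \ref{andreief} to $b=e^{-|r^*x|^2/2}\,r$, we find that the unconditional density of $y$ at $x$ is
\begin{equation}\label{density}
    \pi^{-n}\,\bE\big[|\det A|^2e^{-\|Ax\|_2^2}\big]=\pi^{-n}\,n!\det M,
    \qquad M=\bE\big[rr^*e^{-|r^*x|^2}\big].
\end{equation}

We now compute $M$. Given its variances, $r$ is a complex Gaussian vector with covariance $D=\diag(s_1,\dots,s_n)$. Put $Q=D^{-1}+xx^*$. Then $\det(DQ)=1+x^*Dx=L$ and $Q^{-1}=D-Dxx^*D/L$. Hence
\[
    M=\bE\int_{\bC^n}rr^*\,\frac{e^{-r^*Qr}}{\pi^n\det D}\,dr
     =\bE\,\frac{Q^{-1}}{L}
     =\bE\left[\frac DL-\frac{Dxx^*D}{L^2}\right].
\]
In particular, $M$ is positive definite.

Let $J(w)=(\partial\mu_j/\partial w_k)_{j,k=1}^n$. Since $s_j\le1\le L$, we may differentiate under the expectation, and we obtain
\begin{equation}\label{jacobian}
    J(w)_{jk}\,w_k
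    =\bE\left[\frac{s_jw_j\mathbf 1_{j=k}}{L}-\frac{s_jw_j\,s_kw_k}{L^2}\right]
    =\overline{x_j}\,M_{jk}\,x_k.
\end{equation}
This has two consequences.
\begin{enumerate}
    \item Taking determinants gives $\det J(w)=\det M>0$. Integrating out the arguments of $x_1,\dots,x_n$ in \eqref{density} contributes a factor $\pi^n$. So $(|y_1|^2,\dots,|y_n|^2)$ has density $n!\det J(w)$ on $(0,\infty)^n$.
    \item The matrix in \eqref{jacobian} is positive definite. It is the Jacobian matrix, at $u_j=\log w_j$, of the map $F(u)=(\mu_1,\dots,\mu_n)(e^{u_1},\dots,e^{u_n})$ on $\bR^n$. Integrating along a segment gives $\langle F(u)-F(v),u-v\rangle>0$ for $u\ne v$. So $(\mu_1,\dots,\mu_n)$ is injective on $(0,\infty)^n$.
\end{enumerate}
By the change of variables formula, $(\mu_1,\dots,\mu_n)(|y_1|^2,\dots,|y_n|^2)$ has constant density $n!$ on the image of this map. The image therefore has volume $1/n!$. It lies in $\{z\in[0,1]^n:\sum_jz_j\le1\}$, which also has volume $1/n!$, so the distribution is uniform on that whole set. Since $\mu_0=1-\mu_1-\dots-\mu_n$, the theorem follows.
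\end{proof}

\section{The Spread Case}

\begin{proof}[Proof of Theorem \ref{spread}]
Write $W=\|w\|_1$ and $\mu_j=\mu_j(w)$. Since $\mu_0\le1$, we may assume $pW\ge2$.

For $1\le j\le n$ we have $L\le1+w_j+\sum_{k\ne j}s_kw_k$, and the right side is independent of $s_j$. Jensen's inequality therefore gives
\[
    \mu_j\ge\frac{pw_j}{1+w_j+pW},
    \qquad\text{that is,}\qquad
    (p-\mu_j)\,w_j\le(1+pW)\,\mu_j.
\]
As $\mu_j\le p/2$ and $1+pW\le\frac32pW$, we conclude that
\begin{equation}\label{dominate}
    w_j\le3W\mu_j.
\end{equation}

The set $S=\{j:w_j>100W/n\}$ has at most $n/100$ elements. Since $\mu(w)$ is spread, \eqref{dominate} gives $\sum_{j\in S}w_j\le3W/4$. Hence
\[
    Z=\frac{n}{100W}\sum_{j\notin S}s_jw_j
\]
is a sum of independent variables in $[0,1]$ with $\bE Z\ge np/400$. By \eqref{chernoff} with $\theta=1/2$, outside an event of probability at most $e^{-np/3200}$ we have $Z\ge np/800$, and so $L\ge pW/8$. On the exceptional event we still have $L\ge1$. Thus
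\[
    \mu_0=\bE\,\frac1L\le\frac8{pW}+e^{-np/3200}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{main}}\label{mainproof}

\begin{proof}
Suppose first that all $s_{ij}>0$ and that $\e>0$. Condition on $A$, and let $u$ be a unit left singular vector for $\s_n(A)$. Then $\|y\|_2\ge|u^*g|/\s_n(A)$, and $|u^*g|\ge1$ with probability $e^{-1}$. Therefore
\[
    \bP[\s_n(A)\le\e]\le e\cdot\bP\big[\|y\|_2^2\ge\e^{-2}\big].
\]
By Theorem \ref{uniform}, $m=\mu(|y_1|^2,\dots,|y_n|^2)$ is uniform on $\Delta$. If $\|y\|_2^2\ge\e^{-2}$ and $m$ is spread, then $m_0\le8\e^2/p+e^{-np/3200}$ by Theorem \ref{spread}. Lemma \ref{simplex} now gives
\begin{align*}
    \bP[\s_n(A)\le\e]
    &\le e\left(ne^{-np/2}+e^{-n/20}+ne^{-np/3200}+\frac{8\e^2n}p\right)\\
    &\le9ne^{-np/3200}+22\,\frac{\e^2n}p.
\end{align*}

Finally, allow $s_{ij}=0$ and $\e=0$. For $\tau\in(0,1)$, form $A_\tau$ by replacing each $s_{ij}$ with $\tau+(1-\tau)s_{ij}$. The new variances lie in $(0,1]$ and have mean at least $p$, and $\s_n(A_\tau)\to\s_n(A)$ pointwise as $\tau\to0$. The bound just proved is decreasing in $p$. So for every $\e'>\e$, Fatou's lemma gives
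\[
    \bP[\s_n(A)\le\e]\le\liminf_{\tau\to0}\bP[\s_n(A_\tau)\le\e']
    \le9ne^{-np/3200}+22\,\frac{(\e')^2n}p.
\]
Letting $\e'\downarrow\e$ proves Theorem \ref{main}, and with it Theorem \ref{zeng}.
\end{proof}

\section{Discussion on the Hypotheses}

The constants in Theorem \ref{main} have not been optimized, but they do not depend on $p$. The additive term is thus at most $e^{-cnp}$ whenever $n\ge2$ and $np\ge C\log n$, for absolute constants $c,C>0$. Such a term is needed in the sparse Bernoulli model, where the first column vanishes with probability $(1-p)^n$.

The computation behind Theorem \ref{uniform} uses that the rows are independent, identically distributed, and centered complex Gaussian given their variances. We make no claim about real or non-Gaussian $\xi_{ij}$, or about shifted matrices. Indeed, Zeng \cite{Zeng22} showed that the bound of Theorem \ref{zeng} cannot hold uniformly over all deterministic shifts.

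\end{document}
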